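# Testing Weak Separability with Random Budgets: Hard on a Ball, Easy on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a dataset is consistent with weakly separable preferences is NP-hard. It has been suggested that the difficulty disappears when budgets are random, demand is Lipschitz, and the test may occasionally err. This paper shows that it can persist. With three goods and prices drawn uniformly from one explicit ball, $O(\varepsilon^{-3}\log(1/\varepsilon))$ observations suffice to distinguish separable Lipschitz demands from those at distance more than $\varepsilon$. Yet for a sufficiently large fixed Lipschitz constant, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no test running in time polynomial in $1/\varepsilon$ has worst-case power exceeding its size by a fixed margin. The hard consumers are rational and satisfy every local implication of separability. In contrast, when prices are uniform on a box and the number of goods is fixed, separability of one group from the rest can be tested in polynomial time with size zero.

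**Keywords**: revealed preference, weak separability, statistical power, computational complexity

**JEL classification**: C12, C63, D11, D12

## 1 Introduction

An analyst who studies food purchases without modelling the rest of the budget assumes that food is weakly separable from other goods. Revealed preference (RP) theory characterises the datasets that satisfy this assumption, but checking the characterisation is NP-hard. Applied work therefore relies on integer programming, or on conditions that are only necessary or only sufficient.

Gauthier, Malhotra and Troccoli Moretti (2026), henceforth GMT, propose a frequentist way out. They draw budgets at random, assume that demand is Lipschitz, and ask for power only against consumers who are $\varepsilon$-far from the model. Polynomially many observations then suffice. They also argue that the computational burden comes mainly from insisting on size zero, and that allowing a small size yields polynomial-time tests of weak separability.

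The known hardness results do not contradict this proposal. They use specially chosen budgets and demand an exact answer. A dense random sample, by contrast, essentially reveals the whole demand function, and separability has a classical differential characterisation. Can a computationally feasible test therefore detect every departure that the data are rich enough to reveal?

I show that the answer depends on the shape of the price region. Write $\mathsf{dist}(g)$ for the $L^1$ distance from a choice function $g$ to the weakly separable demands, and consider

$$\mathbf H_0: g\text{ is weakly separable}\qquad\text{vs.}\qquad \mathbf H_1:\mathsf{dist}(g)>\varepsilon .$$

The main result concerns three goods, a fixed Lipschitz constant, and prices uniform on a fixed ball. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no test running in time polynomial in $1/\varepsilon$ can have size 5% and guaranteed power 6%, or any other fixed gap between the two. This remains true if the analyst may choose budgets in the ball adaptively. Thus random sampling, smoothness, separation from the null and positive size do not together remove the hardness.

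The second result identifies a remedy. When prices are uniform on a box, a simple acyclicity test has size zero, polynomial sample complexity and cubic running time. On a box, the data reveal an almost complete ranking of the observed bundles. On a ball, the best budgets can break into many islands that are never compared with one another, and aligning the islands can encode graph colouring.

Both results concern how worst-case resources grow as $\varepsilon\to0$. The exponents are not optimised, and the lower bound does not say that typical consumers are hard to test.

Section 2 gives the setup. Section 3 states the lower bound (Theorems 3.1 and 3.2). Section 4 gives the test for boxes (Theorem 4.1), and Section 5 concludes. Proofs are in the appendices.

### 1.1 Related Literature

Building on Afriat (1967), Varian (1983) characterised concave weak separability by a nonlinear system of inequalities. Quah (2014) gave a finite test without concavity. Fleissig and Whitney (2003) proposed a tractable procedure that checks a sufficient condition.

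Cherchye, Demuynck, De Rock and Hjertstrand (2015) proved that Varian's problem is NP-hard when the number of goods may grow. Echenique (2014) proved NP-completeness without concavity for nine goods. I borrow his idea of reusing one subutility comparison at different quantities of the outside goods. Both reductions select the budgets and specify behaviour only there. Here the price distribution is fixed in advance. The reduction must specify a Lipschitz demand at every budget without knowing the solution of the encoded problem.

The testing framework is that of GMT, whose sample bounds build on Beigman and Vohra (2006). Their functional test uses the identities of Goldman and Uzawa (1964). Gaps between statistical and computational feasibility are known in other testing problems, such as sparse principal components (Berthet and Rigollet, 2013). I know of no earlier gap of this kind for a test of consumer theory.

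The proof for boxes uses chains of budgets as in Houthakker (1950), and quantifies the recoverability of preferences from Lipschitz demand (Mas-Colell, 1977). Its construction of utilities is in the spirit of Forges and Minelli (2009) and Quah (2014).

## 2 Setup

There are $\ell$ goods. A bundle is $\xi=(x,y)\in\mathbb R^\ell_+$, where $x$ is the group under study. Income is normalised to one, so a budget is a price vector $\pi=(p,q)$. Budgets are drawn independently from the uniform distribution $\mu$ on a convex body $\mathcal P\subset\mathbb R^\ell_{++}$.

Let $\mathcal G$ be the class of $L$-Lipschitz choice functions $g:\mathcal P\to\mathbb R^\ell_+$ with $\pi\cdot g(\pi)=1$. As in GMT, distances are measured by
$$\mathsf{erf}_\mu(g,\hat g)=\int\|g-\hat g\|\,d\mu .$$

**Definition 1 (Weak Separability).** A utility function is *weakly separable* if it has the form $U(x,y)=u(v(x),y)$, with $u$ and $v$ continuous and strictly increasing. A *separable demand* is a measurable function that maximises one such $U$ at every budget in $\mathcal P$.

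When $y$ is a single good, this is the two-group notion used by GMT. Let $\mathcal S$ be the set of separable demands in $\mathcal G$. Let $\mathcal S^\circ\subset\mathcal S$ consist of those that are $C^2$ and are generated by a strictly quasi-concave weakly separable utility. Define
$$\mathsf{dist}(g)=\inf\{\mathsf{erf}_\mu(g,\hat g):\hat g\text{ is a separable demand}\}.$$
In this infimum, $\hat g$ need not be Lipschitz or come from convex preferences.

**Definition 2 (Efficient Test).** A test is *efficient* if it is a randomised algorithm that, given the integer $1/\varepsilon$, draws observations and decides in time polynomial in $1/\varepsilon$. It may read each observation to any precision, at one step per digit. Its guarantees must hold however the last digit is rounded.

The region $\mathcal P$ and the constant $L$ are fixed, so the polynomial may depend on them. The statement $\mathsf{NP}\subseteq\mathsf{BPP}$ means that every problem in $\mathsf{NP}$ has a randomised polynomial-time algorithm. It is widely believed to be false.

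## 3 Finite-Sample Theory and Its Computational Limit

### 3.1 Sample Complexity

The following version of GMT's Theorem 3.1 shows that observations are not the obstacle.

**Proposition 1.** *Let $\varepsilon,\delta\in(0,1/2)$. The test that rejects when no member of $\mathcal S$ fits the data has size zero on $\mathcal S$. It has power at least $1-\delta$ against every $g\in\mathcal G$ with $\mathsf{dist}(g)>\varepsilon$ once $n\ge C\varepsilon^{-\ell}\log(1/(\varepsilon\delta))$, where $C$ depends only on $\mathcal P$ and $L$.*

### 3.2 Power of Efficient Tests

For the rest of this section there are three goods, $x=(x_1,x_2)$, and $\mathcal P$ is the ball
$$\mathbb B=\Big\{\pi:\big\|\pi-\tfrac25\mathbf 1\big\|^2\le\tfrac1{75}\Big\}.$$
Equivalently, income is 15 and prices lie within distance $\sqrt3$ of $(6,6,6)$.

**Theorem 3.1.** *There is an absolute constant $L_0$ with the following property. Let $\mathcal P=\mathbb B$, $L\ge L_0$ and $0\le\delta_0<\delta_1\le1$. Suppose that, for every $\varepsilon$, an efficient test*

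1. *rejects each $g\in\mathcal S^\circ$ with probability at most $\delta_0$, and*
2. *rejects each $g\in\mathcal G$ with $\mathsf{dist}(g)>\varepsilon$ with probability at least $\delta_1$.*

*Then $\mathsf{NP}\subseteq\mathsf{BPP}$. The same holds if the test may choose its budgets in $\mathbb B$ adaptively.*

In words, a test whose running time is polynomial in its sample size needs superpolynomially many observations, although Proposition 1 needs only about $\varepsilon^{-3}$. The theorem controls size only on $\mathcal S^\circ$, and requires power only against consumers who are far from every separable demand. It therefore also applies when the null is restricted to convex preferences and Lipschitz demands, as in GMT.

Theorem 3.1 follows from an unconditional construction.

**Theorem 3.2.** *For all large $N$, each graph $G$ on $N$ vertices determines an $L_0$-Lipschitz choice function $g_G$ on $\mathbb B$ such that:*

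1. *$g_G$ can be evaluated from $G$ to $k$ digits in time polynomial in $N$ and $k$.*
2. *$g_G$ is the $C^2$ demand of a continuous, strictly monotone, strictly convex preference. Its $x$-component maximises one concave, strictly increasing function given group expenditure. Near each budget, $g_G$ coincides with a member of $\mathcal S^\circ$.*
3. *If $G$ is 3-colourable, then $g_G\in\mathcal S^\circ$.*
4. *If $G$ is not 3-colourable, then $\mathsf{dist}(g_G)>N^{-200}$.*

The construction has three ingredients.

*Islands.* Demand for $y$ is almost inelastic, and an indifference surface in price space runs close to the cheap side of the ball. Small ripples in the subutility split the best budgets into $N+1$ islands, one for each vertex and one for reference.

*Shifts.* Each island reveals the indifference curves of the aggregator $u$ on a thin band in the $(v,y)$ plane. Where two bands overlap, the subutility scales of their islands must advance together. The bands separate briefly and then rejoin, which leaves the scale of island $i$ with an unknown shift $b_i$.

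*Conflicts.* Further along, the bands have small bulges. For each edge $\{i,j\}$, the bulges of $i$ and $j$ display different marginal rates of substitution, so the shifts must keep them apart. Additional bulges confine each shift to a range with room for only three well-separated values.

### 3.3 Functional Restrictions

Applying Theorem 3.2 to any large graph that is not 3-colourable gives a conclusion that needs no complexity assumption.

**Corollary 1.** *There is a $C^2$ rational demand $g$ on $\mathbb B$ with $\mathsf{dist}(g)>0$ that satisfies every pointwise restriction on demand and its first two derivatives that is valid on $\mathcal S^\circ$. Every sample from $g$ satisfies the Generalized Axiom of Revealed Preference (GARP), both for all goods and for the group $x$.*

In particular, $g$ satisfies the Goldman–Uzawa identities exactly. On $\mathbb B$, no such local restriction is *regular* in the sense of GMT's Definition 6, which is the property their power bound for functional tests requires. The usual pair of GARP checks has power zero against $g$ at every sample size.

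## 4 Efficiency Gains: Sampling from a Box

Now let $\ell$ and the group $x$ be arbitrary, and let $\mathcal P=\prod_{j}[\underline\pi_j,\overline\pi_j]$. Write the observations as $\pi_i$ and $g_i=(x_i,y_i)$.

To allow for finite precision, the algorithm *records* an inequality $X<1$ only if it is true, and always records it if $X\le1-1/n$. This needs $O(\log n)$ digits.

> **Algorithm 1: Two-Level Acyclicity Test**
>
> 1. Let $\succ$ be the transitive closure of the relation "$\pi_i\cdot g_j<1$ is recorded".
> 2. Write $i\rhd j$ if, for some $k$ with $i\succ k$, the inequality $\pi_k\cdot(x_j,y_i)<1$ is recorded.
> 3. Reject if $\rhd$ has a cycle, counting $i\rhd i$ as a cycle.

If $i\rhd j$, then $(x_i,y_i)$ is revealed better than a choice made when $(x_j,y_i)$ was affordable. A separable consumer must therefore rank $x_i$ above $x_j$.

**Theorem 4.1.** *Let $\mathcal P$ be a box and $\varepsilon,\delta\in(0,1/2)$. For fixed $\ell$, Algorithm 1 uses $O(n^3)$ arithmetic operations and satisfies:*

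1. *Size. It never rejects a separable demand.*
2. *Power. It rejects each $g\in\mathcal G$ with $\mathsf{dist}(g)>\varepsilon$ with probability at least $1-\delta$, provided*
$$n\ge C\varepsilon^{-2(\ell+1)}\log\frac1{\varepsilon\delta},$$
*where $C$ depends only on $\mathcal P$ and $L$.*

*Remark.* The algorithm does not use $L$ or $\varepsilon$. An analyst who can enlarge the design from $\mathbb B$ to a surrounding cube of positive prices obtains an efficient test of separability on the cube, without giving up size zero.

## 5 Conclusion

Polynomial sample complexity does not guarantee a feasible test of weak separability. With three goods and prices uniform on $\mathbb B$, any fixed advantage of worst-case power over size would give a randomised polynomial-time algorithm for graph colouring. On a box, a size-zero test is efficient. In these two designs, tractability is decided by which comparisons the budgets reveal, whatever size is allowed.

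I have not characterised all price regions on which testing is hard. Theorem 4.1 also concerns one separable group, and does not cover the joint hypothesis that several groups are separable.

## References

Afriat, S. (1967). The construction of utility functions from expenditure data. *International Economic Review* 8, 67–77.

Beigman, E. and R. Vohra (2006). Learning from revealed preference. *ACM Conference on Electronic Commerce*.

Berthet, Q. and P. Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. *Conference on Learning Theory*.

Cherchye, L., T. Demuynck, B. De Rock and P. Hjertstrand (2015). Revealed preference tests for weak separability: an integer programming approach. *Journal of Econometrics* 186, 129–141.

Echenique, F. (2014). Testing for separability is hard. arXiv:1401.4499.

Fleissig, A. and G. Whitney (2003). A new PC-based test for Varian's weak separability conditions. *Journal of Business and Economic Statistics* 21, 133–144.

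Forges, F. and E. Minelli (2009). Afriat's theorem for general budget sets. *Journal of Economic Theory* 144, 135–145.

Garey, M., D. Johnson and L. Stockmeyer (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science* 1, 237–267.

Gauthier, C., R. Malhotra and A. Troccoli Moretti (2026). A frequentist approach to revealed preference analysis. arXiv:2208.03737, version of February 2026.

Goldman, S. and H. Uzawa (1964). A note on separability in demand analysis. *Econometrica* 32, 387–398.

Houthakker, H. (1950). Revealed preference and the utility function. *Economica* 17, 159–174.

Mas-Colell, A. (1977). The recoverability of consumers' preferences from market demand behavior. *Econometrica* 45, 1409–1430.

Quah, J. (2014). A test for weakly separable preferences. Oxford Economics Discussion Paper 708.

Varian, H. (1983). Non-parametric tests of consumer behaviour. *Review of Economic Studies* 50, 99–110.

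# Appendices

Both appendices use the following notion. A utility $U$ *$\eta$-fits* $g$ if, for all $\pi\in\mathcal P$ and $\xi\ge0$,
$$\pi\cdot\xi\le1-\eta\quad\Longrightarrow\quad U(\xi)<U(g(\pi)+\eta\mathbf 1).\tag{1}$$
Other notation is local to each appendix.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

Size zero is immediate. Cover $\mathcal P$ by $O(\varepsilon^{-\ell})$ balls of radius $\varepsilon/(4L)$ centred in $\mathcal P$. Each has probability at least a constant times $\varepsilon^\ell$, so with probability at least $1-\delta$ each contains an observation. On that event, any member of $\mathcal S$ that fits the data is uniformly within $\varepsilon$ of $g$. This is impossible if $\mathsf{dist}(g)>\varepsilon$. ∎

### A.2 Proof of Theorem 3.1

Given a graph $G$, add isolated vertices until $N$ is large. Run the test on $g_G$ with $\varepsilon=N^{-200}$. Uniform budgets can be generated by rejection sampling, with digits drawn as needed, in polynomial time and with negligible failure probability. By Theorem 3.2(1), the choices at random or chosen budgets can be supplied in polynomial time.

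The test rejects with probability at most $\delta_0$ if $G$ is 3-colourable, and at least $\delta_1$ otherwise. A constant number of repetitions therefore decides 3-colourability with error below $1/3$. That problem is NP-complete (Garey, Johnson and Stockmeyer, 1976). ∎

### A.3 Proof of Theorem 3.2: Geometry of the Ball

Throughout, $N$ is large and implied constants are absolute. All cutoffs take values in $[0,1]$ and are built by shifting and rescaling one fixed $C^4$ piecewise-polynomial step with rational coefficients. A cutoff that changes over a length $l$ has $k$th derivative $O(l^{-k})$.

Write a budget as $\pi=s(1+\theta,1-\theta,r)$. Put $m=1/s-2-r$ and $t=x_1-x_2$. The budget constraint becomes
$$x_1+x_2-2+\theta t+r(y-1)\le m.\tag{2}$$
Expanding the definition of $\mathbb B$ shows that $\pi\in\mathbb B$ if and only if
$$30\theta^2+10(r-1)^2+2(2+r)m+7m^2\le0.\tag{3}$$
On $\mathbb B$ we have $|\theta|\le1/3$, $r\in[1/2,2]$ and $s+q<0.95$.

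Let $f(t)=t^2/20+t^4/10$ on $[-1,1]$, extended smoothly to $\mathbb R$ with $f''>0$ and $|f'|<1$. For $|t|\le1$,
$$f(t)+\theta t+5\theta^2=\frac{(t+10\theta)^2}{20}+\frac{t^4}{10}.\tag{4}$$
Set
$$w=N^{-5},\qquad D=\tfrac53w^2,\qquad\lambda=N^{-20},\qquad t_i=iN^{-4}\quad(0\le i\le N).$$

*Island $i$* is the interval $|t-t_i|<N^{-4}/8$. Let $c(t)$ be $2D$ times a cutoff that is zero near each $t_i$ and one outside the islands. Then $c'=O(N^{-6})$ and $c''=O(N^{-2})$. The function $F=f+c$ has $F''>0$, $|F'|<1$ and $F'(0)=0$, with $F''\ge1/20$ on $[-1,1]$.

For $x\in\mathbb R^2$ and $y>1-\lambda$, use the coordinates $(t,a,z)$ defined by
$$\rho=x_1+x_2-2-F(t)+D,\qquad a=\rho/\lambda,\qquad y=1-\lambda+\lambda e^z .$$

**Lemma 1.** *Let $\xi$ have coordinates $(t,a,z)$.*

*(a) If $\xi$ is affordable at some budget in $\mathbb B$, then $t$ lies in an island or $a<0$.*

*Suppose now that $|t|\le2N^{-3}$ and $|z|\le1$, and that $\pi$ is a budget with $\theta=-F'(t)$ and $\pi\cdot\xi=1$.*

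*(b) If $\pi\in\mathbb B$ and $a\ge0$, then $|\log r|\le1.01w$.*

*(c) If $|\log r|\le0.9w$ and $-4D\le\rho\le N^{-12}-c(t)$, then $\pi\in\mathbb B$.*

*Proof.* (a) By (3),
$$m\le-\frac{15\theta^2+5(r-1)^2}{2+r}\le-5\theta^2+\theta^4 .$$
The right side of (4) is at least $\theta^4$: use its second term if $|t|\ge2|\theta|$ and its first term otherwise. Since $f'(\pm1)=\pm1/2$, the function $f(t)+\theta t$ is minimised in $[-1,1]$. Hence $m\le f(t)+\theta t$ for every $t$. Now (2) gives $\rho\le D-c(t)+2\lambda$, which is negative outside the islands.

(b) and (c). Here $\theta=O(N^{-3})$ and $t+10\theta=-4t^3-10c'(t)=O(N^{-6})$. Equality in (2), together with (4), gives
$$m=-5\theta^2+E,\qquad E=c(t)+\rho-D+O(N^{-12}).$$
The left side of (3) is then
$$10(r-1)^2-10(r-1)\theta^2+2(2+r)E+7m^2 .$$
In case (b), $E\ge-D-O(N^{-12})$. This forces first $r-1=O(w)$, and then $10(r-1)^2\le10w^2+O(N^{-11})$. In case (c), $E=O(w^2)$ and $m=O(N^{-6})$, so the expression is at most $8.2w^2-10w^2+O(N^{-11})<0$. ∎

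### A.4 Proof of Theorem 3.2: A Family of Consumers

Call a $C^4$ function $\Psi(t,a,z)$ *admissible* if:

- $\Psi=0$ for $a\le0$, and $\Psi_t=0$ when $t$ lies in an island or $|t|\ge2N^{-3}$;
- its first and second derivatives in $(a,z)$ are $O(1/N)$;
- $\Psi_t,\Psi_{ta},\Psi_{tz}=O(N^6)$ and $\Psi_{tt}=O(N^{12})$.

**Lemma 2.** *Let $U=a+z+\Psi$ with $\Psi$ admissible. After a modification away from the bundles demanded on $\mathbb B$, $U$ is a continuous, strictly increasing, strictly quasi-concave utility on $\mathbb R^3_+$. The modification preserves weak separability. Demand on $\mathbb B$ is $C^2$ and $L_0$-Lipschitz for an absolute constant $L_0$. At $\pi$, it is the unique point of the budget plane with $|z|\le1$ and*
$$F'(t)=-\theta,\qquad r=e^{-z}\,\frac{1+\Psi_z}{1+\Psi_a}.\tag{5}$$

*Proof.* **Monotonicity.** We have $U_y>0$ and
$$\nabla_xU=\lambda^{-1}(1+\Psi_a)(1-F',1+F')+\Psi_t\,(1,-1).$$
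This vector is positive, because $F'$ is small wherever $\Psi_t\ne0$ and $\Psi_t=o(1/\lambda)$.

**Convexity.** An indifference surface is a graph $z=z(t,a)$. Implicit differentiation gives
$$z_a=-1+O(1/N),\quad z_{aa}=O(1/N),\quad z_t,z_{ta}=O(N^6),\quad z_{tt}=O(N^{12}).$$
The Hessian of $x\mapsto e^z$, as a quadratic form in the independent linear forms $da$ and $dt$, is $e^z$ times
$$\begin{pmatrix}z_a^2+z_{aa}&z_az_t+z_{ta}\\ z_az_t+z_{ta}&z_t^2+z_{tt}-z_aF''/\lambda\end{pmatrix}.$$
For $|t|\le1$, the diagonal entries are $1+o(1)$ and of order $N^{20}$, while the off-diagonal entry is $O(N^6)$. For $|t|>1$, the matrix is diagonal and positive. Thus each indifference surface is the graph of a strictly convex, strictly decreasing function $y=Y(x)$.

**Demand.** The first equation in (5) determines $t\in(-1,1)$ as a $C^3$ function of $\pi$ with bounded derivative. For this $t$, the budget equation reads
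$$a=H(\pi)/\lambda-re^z,\qquad H=m+D-F(t)-\theta t+r\lambda,$$
and $H$ has bounded gradient. Substitute this into
$$-z+\log(1+\Psi_z)-\log(1+\Psi_a)-\log r=0.\tag{6}$$
On $[-1,1]$, the left side changes sign and has $z$-derivative $-1+O(1/N)$. It therefore has a unique root, which is $C^2$ in $\pi$.

The resulting bundle is positive, since $\theta t\le0$ gives $x_1+x_2\ge(1-qy)/s>1>|t|$. By Lemma 1(a), $\Psi$ is independent of $t$ near it. So (5) says that the budget plane is tangent to its indifference surface, and the bundle is the unique maximiser.

Differentiating (6), where no $t$-derivatives of $\Psi$ contribute, gives $\|\nabla_\pi z\|=O(1/\lambda)$. Hence $y$ and $\rho=H-\lambda re^z$ have bounded gradients, and so does demand.

**Extension.** Choose a level $u_0$ below the utility of all demanded bundles, with indifference surface $y=Y_0(x)$. Below that surface, redefine utility as $u_0+y-Y_0(x)$. The new indifference surfaces are translates of the old one, so all the stated properties hold. If $U$ is weakly separable, then $Y_0$ is a strictly decreasing function of the subutility, and separability is preserved. ∎

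### A.5 Proof of Theorem 3.2: Parts 1 and 2

Let $G$ have vertices $1,\dots,N$, and put $Z=N^3$. A *conflict* is a tuple $(i,R;j,R')$ of two distinct islands and two intervals. Create the conflicts
$$(i,[0,17];\,j,[0,17])\quad\text{for each edge }\{i,j\},\ i<j,$$
$$(i,[0,17];\,0,[40,10Z])\quad\text{and}\quad(i,[0,17];\,0,[-10Z,-23])\quad\text{for each vertex }i.$$
Number them $e=1,2,\dots$, and translate both intervals of conflict $e$ by $100eZ$. All intervals then lie in $[90Z,N^6]$. Say that $R$ *belongs to* $i$ and $R'$ *belongs to* $j$.

Let $\beta_R$ be a cutoff equal to one on $R$ and to zero at distance at least one from $R$. Put $\gamma=N^{-6}$ and $\bar z=1.25w$. Let $\varphi(z)$ be $\gamma(z-\bar z)$ times a cutoff that equals one near $\bar z$ and is supported in $[1.1w,1.4w]$. Then $\varphi'=O(\gamma)$ and $\varphi''=O(1/N)$. Define
$$k_i(\alpha)=\frac{i}{N^2}\,\beta_{[1,3Z-1]}(\alpha)+\frac w2\sum_{R\text{ belongs to }i}\beta_R(\alpha),
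\qquad
\psi_i(\alpha,z)=\varphi(z)\sum_{(i,R;\,\cdot\,,\,\cdot\,)}\beta_R(\alpha).$$
The last sum runs over conflicts in which $i$ comes first. The first term of $k_i$ separates the bands, its second term makes the bulges, and $\psi_i$ tilts the indifference curves in one bulge of each conflict.

Let $A_i$ be the inverse of $\alpha\mapsto\alpha+\int_0^\alpha k_i$. Then $A_i(a)=a$ for $a\le0$, and
$$A_i(a)-a=O(N^2),\qquad A_i'-1=O(1/N),\qquad A_i''=O(1/N).$$
Let $\chi_i(t)$ be a cutoff equal to one on island $i$ and to zero for $|t-t_i|\ge N^{-4}/4$. The function
$$\Psi=\sum_i\chi_i(t)\big[A_i(a)-a+\psi_i(A_i(a),z)\big]$$
is admissible. Define $g_G$ to be the demand of $U=a+z+\Psi$.

Evaluating $g_G$ requires piecewise polynomials, exponentials, logarithms, the inversion of $F'$ and of $\alpha+\int_0^\alpha k_i$, and the solution of (6). Each root is that of a function whose derivative is bounded away from zero, so bisection finds it. Errors are amplified only by powers of $N$. This proves part 1.

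Lemma 2 gives the first claim of part 2. The equation $F'(t)=-\theta$ says that $x$ maximises the concave function $\rho$ given group expenditure. Finally, freeze the first argument of $\Psi$ at its value for a given demanded bundle. The result is admissible and defines a weakly separable utility that agrees with $U$ near that bundle. By (5), the two demands agree near the given budget. This proves part 2.

For the remaining parts, use the coordinate $\alpha=A_i(a)$ on island $i$. There $U=\alpha+z+\psi_i(\alpha,z)$, and (5) gives
$$r=e^{-z}(1+k_i(\alpha))\,\sigma,\qquad\sigma=\frac{1+\partial_z\psi_i}{1+\partial_\alpha\psi_i}=1+O(\gamma).\tag{7}$$
Call $\sigma$ the *slope*. Let $P_i(\alpha,z)$ be the bundle with these coordinates and $t=t_i$. Since $\gamma=o(w)$, Lemmas 1 and 2 give two facts.

**(V1)** Every demanded bundle with $a\ge0$ lies in some island $i$ and has $|z-\log(1+k_i(\alpha))|\le1.05w$.

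**(V2)** $P_i(\alpha,z)$ is demanded at some budget in $\mathbb B$ if $|z-\log(1+k_i(\alpha))|\le0.8w$ and $-4D/\lambda\le\alpha\le N^7$.

### A.6 Proof of Theorem 3.2: Part 3

Take a proper colouring $b_i\in\{-20,0,20\}$, and put $b_0=0$. In every conflict, $R+b_i$ and $R'+b_j$ are then at distance at least 3.

Let $S$ be a cutoff rising from zero at $Z$ to one at $2Z$. Put $\Gamma_i(\alpha)=\alpha+b_iS(\alpha)$ and $z_i=\log(1+i/N^2)$. Let $\nu_i(z)$ be a cutoff equal to one within $N^{-2}/8$ of $z_i$ and to zero beyond $N^{-2}/4$. The $\nu_i$ have disjoint supports. Define
$$v^*(x)=a+\sum_i\chi_i(t)\big[\Gamma_i(A_i(a))-a\big],$$
$$\psi^*(v,z)=\sum_i\psi_i(v-b_i,z)+\sum_ib_i\,\nu_i(z)\Big[S\big(\Gamma_i^{-1}(v)+z-z_i\big)-S\big(\Gamma_i^{-1}(v)\big)\Big],$$
and $U^*=v^*+z+\psi^*(v^*,z)$.

On the support of $\nu_i$, the last bracket is $O(N^{-5})$, its first derivatives are $O(N^{-3})$, and its second derivatives are $O(N^{-6})$. The terms of the first sum have disjoint supports. Hence $\psi^*$ has first and second derivatives $O(1/N)$, and it vanishes for $v\le0$.

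Also $v^*_a-1$ and $v^*_{aa}$ are $O(1/N)$, while $v^*_t,v^*_{ta}=O(N^6)$ and $v^*_{tt}=O(N^{10})$. So $v^*$ is strictly increasing and $U^*-a-z$ is admissible. By Lemma 2, the demand of $U^*$ belongs to $\mathcal S^\circ$.

It remains to show that $\nabla U^*$ is parallel to $\nabla U$ at every bundle demanded under $g_G$, since (5) then gives equality of the demands. For $a<0$ the two utilities agree. Otherwise the bundle lies in an island $i$, where $v^*=\Gamma_i(\alpha)$. There are three cases.

*Case $\alpha<Z-50$.* Then $U^*=U$ nearby.

*Case $Z-50\le\alpha\le2Z+50$.* By (V1), $z$ is within $1.05w$ of $z_i$. Nearby, $\nu_i=1$, the other $\nu_j$ vanish, and the first sum in $\psi^*$ vanishes. Hence $U^*=\alpha+z+b_iS(\alpha+z-z_i)$. This is a function of $U=\alpha+z$ with positive derivative.

*Case $\alpha>2Z+50$.* The second sum in $\psi^*$ vanishes nearby, and
$$U^*=U+b_i+\sum_{j\ne i}\psi_j(\alpha+b_i-b_j,z).$$
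Suppose the bundle lay in the support of a term of this sum. Then $z\ge1.1w$, and $\alpha+b_i$ would be within one of $R+b_j$ for some conflict beginning with $(j,R)$. In particular $\alpha>3Z$. By (V1), $k_i(\alpha)>0$, so $\alpha$ would be within one of an interval belonging to $i$. Different conflicts are far apart, so this interval would be the $R'$ of the same conflict. That contradicts the distance of 3 between $R+b_j$ and $R'+b_i$. Hence $U^*=U+b_i$ nearby. ∎

### A.7 Proof of Theorem 3.2: Part 4

Suppose that $\mathsf{dist}(g_G)\le N^{-200}$. Take a separable demand $\hat g$ with $\mathsf{erf}_\mu(g_G,\hat g)\le2N^{-200}$, generated by $\hat U=u(v(x),y)$. I construct a 3-colouring. Put $\eta=N^{-45}$.

**Step 1: $\hat U$ $\eta$-fits $g_G$.** Fix $\pi\in\mathbb B$. The budgets within $\eta/N$ of $\pi$ have probability at least a constant times $(\eta/N)^3$. Since $\eta^4/N^3=N^{-183}$, one of them, $\pi'$, has $\|\hat g(\pi')-g_G(\pi')\|\le\eta/2$. Thus $\hat g(\pi')\le g_G(\pi)+\eta\mathbf 1$. If $\pi\cdot\xi\le1-\eta$, then $\pi'\cdot\xi<1$, so $\hat U(\xi)<\hat U(\hat g(\pi'))$. This proves (1).

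**Step 2: transporting a comparison.** Write $\hat U_i(\alpha,z)=\hat U(P_i(\alpha,z))$, and let $v_i(\alpha)$ be the corresponding subutility. Each $v_i$ is continuous and strictly increasing. Put $\kappa=N^{-24}$, and let $N^{-12}\le d\le2/N$, so that $\kappa\le d^2$.

Suppose $P_i(\alpha,z)$ is demanded, with slope $\sigma$. By (7), the cost of $P_i(\alpha+\Delta_1,z+\Delta_2)$ at that budget, for small $\Delta_1,\Delta_2$, is
$$1+s\lambda(1+k_i(\alpha))\big(\Delta_1+\sigma\Delta_2+O(\Del_1^2+\Delta_2^2)\big).$$
Since $\eta=\lambda\kappa/N$, we also have $P_i(\alpha+\kappa,z+\kappa)\ge P_i(\alpha,z)+\eta\mathbf 1$. Hence (1) gives, for an absolute constant $C_0$,
$$\hat U_i(\alpha+\kappa,z+\kappa)>\hat U_i(\alpha\pm\sigma d-C_0d^2,\;z\mp d+\kappa).\tag{8}$$

Put $C=C_0+1$. Suppose that $P_i(\alpha-\kappa,z+d)$ is demanded with slope $\sigma$, and that $P_j(\alpha'+d+C_0d^2,z)$ is demanded with slope one. Then
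$$v_i(\alpha)\le v_j(\alpha')\quad\Longrightarrow\quad v_i(\alpha+\sigma d-Cd^2)<v_j(\alpha'+d+Cd^2).\tag{9}$$
Indeed, applying (8), then separability, and then (8) again,
$$\begin{aligned}\hat U_j(\alpha'+d+C_0d^2+\kappa,z+\kappa)&>\hat U_j(\alpha',z+d+\kappa)\\&\ge\hat U_i(\alpha,z+d+\kappa)\\&>\hat U_i(\alpha-\kappa+\sigma d-C_0d^2,z+\kappa).\end{aligned}$$
The first and last bundles have the same $y$, which gives (9).

Call an application of (9) with $z=0$ and $d=N^{-12}$ a *plain step*. By (V2), it is available with $\sigma=1$ wherever $k_i$ and $k_j$ are at most $w/2$. It increases the lag $\alpha'-\alpha$ by $2Cd^2$. Plain steps covering any distance $O(N^{10})$ therefore increase the lag by $o(1)$.

**Step 3: the islands are aligned at the start.** Let $x(t,\rho)$ be the group bundle with coordinates $(t,\rho)$. By Lemmas 1(c) and 2, $(x(t,\rho),1)$ is demanded for all $t\in[0,N^{-3}]$ and $\rho\in[-4D,-2D]$. At that budget, $(x(t',\rho'),1+\eta)$ costs
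$$1+s\big(\rho'-\rho+\eta+O((t'-t)^2)\big).$$
Also $x(t,\rho)+\eta\mathbf 1=x(t,\rho+2\eta)$. So, for $\rho$ near $-3D$ and an absolute constant $C'$, (1) yields
$$v(x(t,\rho))>v(x(t',\rho-C'\eta))\qquad\text{whenever }|t-t'|\le\sqrt\eta .$$
Moving from $t_j$ to $t_i$ in such steps loses $O(\sqrt\eta)<\lambda$ in $\rho$. With $\alpha_*=-3D/\lambda=-5N^{10}$, we obtain $v_i(\alpha_*-1)\le v_j(\alpha_*)$. All the $k_i$ vanish on the negative axis, so plain steps give
$$v_i(-2)\le v_j(0)\qquad\text{for all }i,j.\tag{10}$$

**Step 4: the shifts are bounded.** Start from $v_i(-2)\le v_0(0)$. Apply (9) repeatedly with $j=0$, $z=0$ and $d=\log(1+k_i(\alpha))+w/2$, until $\alpha\ge3Z$. The required bundles are demanded by (V2), since $k_0\le w/2$ everywhere, and both slopes equal one. Each application advances $\alpha'$ by at most $1.1$ times the advance in $\alpha$. Hence $v_i(3Z)\le v_0(4Z)$.

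By (10), also $v_i(3Z)\ge v_0(-2)$. There is therefore a number $b_i$ with
$$|b_i|\le4Z,\qquad v_i(3Z)=v_0(3Z+b_i),$$
and $b_0=0$. From $3Z-\kappa$ onwards, $k_i\le w/2$. Plain steps for the pairs $(i,0)$ and $(0,i)$ then give
$$v_0\big(\alpha+b_i-\tfrac1{10}\big)\le v_i(\alpha)\le v_0\big(\alpha+b_i+\tfrac1{10}\big)\qquad(3Z\le\alpha\le N^6).\tag{11}$$

**Step 5: the shifts respect the conflicts.** Suppose that, for some conflict $(i,R;j,R')$, the set $(R+b_i)\cap(R'+b_j)$ contains an interval of length one, with midpoint $M$. Put $\alpha=M-b_i$. By (11) and continuity, $v_i(\alpha)=v_j(\alpha')$ for some $\alpha'$ within $1/5$ of $M-b_j$. Both points lie at least $3/10$ inside their intervals.

Near these points, $k_i=k_j=w/2$, $\psi_i=\varphi(z)$ and $\psi_j=0$. By (V2), (9) applies with $d=N^{-12}$, $z=\bar z-d$ and $\sigma=1+\gamma$. It gives
$$v_i\big(\alpha+(1+\gamma)d-Cd^2\big)<v_j\big(\alpha'+d+Cd^2\big).$$
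It also applies with the islands exchanged, at $z=0$, with step $d'=(1+\gamma/2)d$ and slope one. This gives
$$v_j\big(\alpha'+d'-Cd'^2\big)<v_i\big(\alpha+d'+Cd'^2\big).$$
Since $d=o(\gamma)$,
$$d+Cd^2<d'-Cd'^2\qquad\text{and}\qquad d'+Cd'^2<(1+\gamma)d-Cd^2 .$$
The two comparisons contradict the monotonicity of $v_i$ and $v_j$. Thus the shifted intervals of every conflict overlap in length less than one.

**Step 6: the colouring.** The vertex conflicts and $|b_i|\le4Z$ force $b_i\in(-24,24)$. The edge conflicts force $|b_i-b_j|>16$ for every edge. Colour each vertex according to whether $b_i$ lies in $[-24,-8)$, $[-8,8)$ or $[8,24)$. This is a proper 3-colouring. ∎

## B Proof of Theorem 4.1

Each step of Algorithm 1 takes $O(n^3)$ operations. Suppose the data maximise $U=u(v(x),y)$, and that $i\rhd j$ with witness $k$. Then $U(x_i,y_i)>U(g_k)\ge U(x_j,y_i)$, so $v(x_i)>v(x_j)$. Hence $\rhd$ has no cycle, which proves the size claim.

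For power, constants may depend on $\mathcal P$ and $L$. Let $h$ be a small number whose reciprocal is an integer.

**Step 1: a price index.** Write $\pi_j=\underline\pi_j+(\overline\pi_j-\underline\pi_j)\zeta_j$ with $\zeta\in[0,1]^\ell$. Let $\omega(\zeta)$ be the probability vector whose $j$th entry is proportional to $\overline\pi_j-\underline\pi_j$ times the demand for good $j$. It is Lipschitz, and it extends to $\mathbb R^\ell$ by projection onto the cube. Budget exhaustion gives
$$1-\pi\cdot g(\pi')=\Lambda(\zeta')\,\omega(\zeta')\cdot(\zeta'-\zeta),\tag{12}$$
where $\Lambda$ is bounded between positive constants.

Given $\zeta$ and a *drift* $\Delta$, define a path on $[0,1]$ by
$$\gamma(\tau)=(1-\tau)\zeta+m(\tau)\mathbf 1,\qquad m'=\omega(\gamma)\cdot\zeta+\Delta,\qquad m(0)=0 .$$
It satisfies $\omega(\gamma)\cdot\gamma'=\Delta$ and ends on the diagonal. Its coordinates stay within $|\Delta|$ of $[\min_j\zeta_j,\max_j\zeta_j]$.

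Let $W(\zeta)=m(1)$ for $\Delta=0$. By Grönwall's inequality, $W$ is Lipschitz, and a drift $\Delta$ moves the endpoint by $O(|\Delta|)$. Moreover, for some $c>0$,
$$W(\zeta+d\mathbf 1)\ge W(\zeta)+cd\qquad(d\ge0).\tag{13}$$
To see this, note that for the starting point $\zeta+d\mathbf 1$, the function $m+(1-\tau)d$ solves the scalar equation for $\zeta$ with initial value $d$.

**Step 2: the sample reveals the index.** Let $\mathcal E$ be the event that every $\zeta\in[2h,1-2h]^\ell$ has a sample point $\zeta'$ in its *cell*
$$\|\zeta'-\zeta\|_\infty\le h,\qquad|\omega(\zeta)\cdot(\zeta'-\zeta)|\le h^2 .$$
Each cell contains a cell with both bounds halved, centred on a fixed grid whose mesh is a small multiple of $h^2$. The smaller cells have volume at least $ch^{\ell+1}$. Hence
$$\Pr(\mathcal E^c)\le Ch^{-2\ell}\exp(-cnh^{\ell+1}).\tag{14}$$
Assume from now on that $\mathcal E$ holds and that $n\ge h^{-3}$.

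Call an observation *interior* if it lies in $[C_1h,1-C_1h]^\ell$, and write $W_i$ for the index of observation $i$. I claim that, for a large constant $C_1$,
$$i,k\text{ interior and }W_k\ge W_i+C_1h\quad\Longrightarrow\quad i\succ k.\tag{15}$$

Fix a large constant $K$. Follow the path with drift $Kh$ from $i$ to the diagonal. Then move up the diagonal in unit time, and finish by reversing the path with drift $-Kh$ from $k$. If $C_1$ is large relative to $K$, all three pieces lie in $[2h,1-2h]^\ell$ and satisfy $\omega(\gamma)\cdot\gamma'\ge Kh$. Their speeds are bounded independently of $K$ when $Kh\le1$.

Subdivide each piece into time steps of length $h$, and replace each intermediate node by a sample point in its cell. Over one step, $\omega$ varies by $O(h)$. Consecutive sample points $\zeta,\zeta'$ therefore satisfy
$$\omega(\zeta')\cdot(\zeta'-\zeta)\ge(K-C)h^2,$$
with $C$ independent of $K$. Take $K\ge C+1$. By (12), every link is recorded, which proves (15).

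**Step 3: constructing a separable utility.** The following lemma is used twice.

**Lemma 3.** *Let $K_1\subseteq\dots\subseteq K_J$ be compact subsets of $\mathbb R^d$, and let $\xi_1,\dots,\xi_J$ be points such that no point of $K_j$ is $\ge\xi_j$. Then some continuous, strictly increasing $\phi$ satisfies $\phi(\xi_j)>\phi(\xi)$ for all $j$ and all $\xi\in K_j$.*

*Proof.* Discard the empty sets. Let $e_j(\xi)$ be the Euclidean distance from $\xi$ to the closed set $K_j-\mathbb R^d_+$. This function is continuous and nondecreasing, and $e_j(\xi_j)>0$. Put $\phi(\xi)=\mathbf 1\cdot\xi+\sum_jA^je_j(\xi)$. On $K_j$ we have $\phi=O(A^{j-1})$, whereas $\phi(\xi_j)\ge A^je_j(\xi_j)-O(1)$. Take $A$ large. ∎

Suppose the test accepts. Number the observations so that $i\rhd j$ implies $j<i$. Define
$$K_i=\{x\ge0:\ \pi_k\cdot(x,y_{i'})\le1-1/n\text{ for some }i'\le i\text{ and some }k\text{ with }i'\succ k\}.$$
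These compact sets are nested. If a point of $K_i$ were $\ge x_i$, then $i'\rhd i$ for some $i'\le i$, which is impossible. Lemma 3 gives a subutility $v$ with $v(x_i)>v(x)$ for all $x\in K_i$.

For interior $i$, let $M_i$ consist of the points $(v(x),y)$ such that $(x,y)\ge0$ and $\pi_k\cdot(x,y)\le1-1/n$ for some interior $k$ with $W_k\ge W_i+C_1h$. These compact sets are nested according to $W_i$. If such a point has $y\ge y_i$, then (15) gives $x\in K_i$, and so $v(x)<v(x_i)$. Thus no point of $M_i$ is $\ge(v(x_i),y_i)$.

Lemma 3 now gives an aggregator $u$. The weakly separable utility $U=u(v(x),y)$ satisfies, for interior $i$ and $k$,
$$W_k\ge W_i+C_1h\ \text{ and }\ \pi_k\cdot\xi\le1-1/n\quad\Longrightarrow\quad U(\xi)<U(g_i).$$
By (13) and $\mathcal E$, every $\pi\in\mathcal P$ is within $O(h)$ of both members of such a pair $i,k$. Since $g$ is Lipschitz and affordable bundles are bounded, $U$ $\eta$-fits $g$ with $\eta=O(h)$.

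**Step 4: from fit to distance.** Let $\pi$ be at distance at least $2\sqrt\eta$ from the boundary of $\mathcal P$, and let $\xi$ maximise $U$ at $\pi$. For a unit vector $e$ orthogonal to $g(\pi)$, put
$$\pi'=(1+C_2\eta)\pi+\sqrt\eta\,e .$$
For small $\eta$, we have $\pi'\in\mathcal P$ and $|e\cdot g(\pi')|\le2L\sqrt\eta$. The identity $\pi'\cdot g(\pi')=1$ then gives
$$\pi\cdot g(\pi')\le\frac{1+2L\eta}{1+C_2\eta}.$$
For a large constant $C_2$, the bundle $g(\pi')+\eta\mathbf 1$ is therefore affordable at $\pi$. So $U(\xi)\ge U(g(\pi')+\eta\mathbf 1)$, and (1) forces $\pi'\cdot\xi>1-\eta$. This yields $e\cdot\xi\ge-(C_2+1)\sqrt\eta$.

Since $e$ was arbitrary, $\xi$ is within $O(\sqrt\eta)$ of the line spanned by $g(\pi)$. Both bundles cost one, so $\|\xi-g(\pi)\|=O(\sqrt\eta)$. The excluded boundary layer has probability $O(\sqrt\eta)$. Taking any measurable selection of maximisers, we conclude that acceptance on $\mathcal E$ implies $\mathsf{dist}(g)=O(\sqrt h)$.

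Choose $h$ to be a small constant multiple of $\varepsilon^2$. The test then rejects on $\mathcal E$ whenever $\mathsf{dist}(g)>\varepsilon$. By (14), the stated sample size gives $\Pr(\mathcal E)\ge1-\delta$. ∎
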